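# Synchronisation of Well-Posed Heterogeneous Agents With Nonlinear Diffusive Couplings on Arbitrary Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output synchronisation of non-identical nonlinear agents with sector-bounded couplings and link disturbances, when a relative dissipativity inequality is known only for adjacent agents. For nonpositive output indices, the distributed condition of Su, Carrasco, Esnaola and Su fails on every connected triangle-free graph with more than three nodes. We remove this restriction for agents that are well posed under constant output feedback. On any connected undirected graph, such agents synchronise if $g/\underline\lambda+\bar\nu\,\overline\lambda<1$. Here $g$ and $\bar\nu$ bound the output and input shortages of relative passivity, $\underline\lambda$ is the algebraic connectivity at the lower sector bounds, and $\overline\lambda$ is the largest Laplacian eigenvalue at the upper bounds. The constant 1 cannot be increased. A weighted version can be checked locally, given $g$ and, on general graphs, one auxiliary number per node. When the input indices vanish, we find the exact threshold. Without well-posedness, we give a condition that is sufficient in general and necessary when the output indices are negative.

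## I. Introduction

Power grids and populations of biochemical oscillators are networks whose units must act in step, although each unit senses only a few others [1], [2]. Passivity is a standard tool for proving that they do [3]. It has been extended to heterogeneous agents with a shortage of input passivity [4], [5]. Related recent work treats the coupling as a quadratic constraint [6], or derives scalable dissipativity conditions for heterogeneous linear agents [7].

For oscillators, the useful properties concern differences of trajectories. Scardovi, Arcak and Sontag [8] showed that identical agents with incremental output index $\gamma$ and linear coupling gain $\alpha$ synchronise if $\gamma+\alpha\lambda_2>0$, where $\lambda_2$ is the algebraic connectivity. Non-identical agents are treated in [9]–[11]. In particular, [10] obtains the condition $\min_k\gamma_k+\lambda_2\min_k\alpha_k>0$ for linear couplings, and [11] allows sector-bounded couplings and a second index $\nu_k$ on the inputs.

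The closest work is that of Su, Carrasco, Esnaola and Su [12], who replace centralised conditions by one inequality per edge. Their inequality restricts the topology. For $\gamma_k\le0$ it fails, whatever the gains, on all trees, cycles, rectangular grids and hypercubes with more than three nodes. On a non-complete graph it also limits the width of some sectors.

This paper removes both restrictions for agents that are well posed under constant output feedback, a class that includes globally Lipschitz state-space models. The relative dissipativity inequality holds for all pairs of inputs, so it can be applied to auxiliary trajectories that the network never follows. Averaging over actual and auxiliary trajectories gives a network inequality with no terms that depend on shared neighbours. The results are as follows.

1. Theorem 1 gives a synchronisation condition for well-posed agents on any connected graph, with an explicit gain. Corollaries 1 and 2 give its distributed and spectral forms.
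2. Theorem 2 shows that the constant in the spectral form is optimal. For uniform indices, that form is within a factor of three of necessity on every graph. The theorem also gives the exact threshold when all $\nu_k=0$.
3. Theorem 3 uses only the assumptions of [12]. It contains the result of [12] for $\gamma_k\le0$ and is exact for $\gamma_k<0$. It shows that well-posedness cannot be omitted from Theorem 1.

We use the following notation. The space $\mathbf L_{2e}^m$ consists of the locally square-integrable signals $[0,\infty)\to\mathbb R^m$, and $P_T$ is truncation at time $T$. We write $\langle x,y\rangle_T=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2=\langle x,x\rangle_T$. An operator $G$ is causal if $P_TGP_T=P_TG$ for all $T$. The Euclidean norm is $|\cdot|$, the semidefinite order is $\preceq$, and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

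Let $\mathcal G$ be a simple connected undirected graph with nodes $1,\dots,n$, where $n\ge2$, and edges $e_1,\dots,e_p$. Orient each edge $e_k=(i,j)$ arbitrarily and define the incidence matrix $D$ by $(D^\top f)_k=f_i-f_j$. Node $i$ has neighbour set $\mathcal N_i$ and degree $r_i$, and $\mathcal E_i$ indexes its edges.

For $e_k=(i,j)$, let $\tilde r_k=|\mathcal N_i\cap\mathcal N_j|$. The number $\bar r_k=r_i+r_j-2\tilde r_k-2$ counts the *exclusive* neighbours, that is, the other nodes adjacent to exactly one endpoint. Let $m_k$ be the largest number of disjoint edges joining exclusive neighbours of $i$ to exclusive neighbours of $j$.

For positive edge weights $\sigma$, put $L_\sigma=D\operatorname{diag}\{\sigma_k\}D^\top$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Define $\kappa_k^-(\sigma)$ and $\kappa_k^+(\sigma)$ as the minimum and maximum of
$$(L_\sigma f)_i-(L_\sigma f)_j$$
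over all $f:\mathcal N_i\cup\mathcal N_j\to\mathbb R$ such that $f_i-f_j=1$ and $|f_l-f_{l'}|\le1$ for adjacent $l,l'$. These linear programs involve only the neighbourhood of $e_k$.

The next proposition collects known local eigenvalue bounds. The bound by $\kappa^-$ is a form of the Ollivier curvature bound [13], the bound on $\lambda_n$ for equal weights is from [14], and part 3 is Barta's argument [15].

**Proposition 1.**

1. $\lambda_2(L_\sigma)\ge\min_k\kappa_k^-(\sigma)$ and $\lambda_n(L_\sigma)\le\max_k\kappa_k^+(\sigma)$.
2. If all weights equal $\sigma_0$, then
$$\kappa_k^-\ge(2+\tilde r_k-\bar r_k+2m_k)\sigma_0,\qquad \kappa_k^+\le(2+\tilde r_k+\bar r_k)\sigma_0 .$$
3. Suppose $\phi_o=0$ at one node $o$, while $\phi_i>0$ and $(L_\sigma\phi)_i>g\phi_i$ for all $i\ne o$. Then $\lambda_2(L_\sigma)>g$.

*Proof.* Scale a nonconstant eigenvector $f$ so that its largest absolute difference across an edge is $f_i-f_j=1$. Its eigenvalue is then $(L_\sigma f)_i-(L_\sigma f)_j$, which proves part 1.

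For part 2, take $\sigma_0=1$. The edge $e_k$ contributes 2 to this expression, each common neighbour contributes 1, and each exclusive neighbour contributes a number in $[-1,1]$. A matched pair $l,l'$ contributes $1-(f_l-f_{l'})\ge0$.

For part 3, choose an eigenvector $f$ for $\lambda_2$ with $f_o\le0$. Since $\mathbf 1^\top f=0$, the number $M=\max_{i\ne o}f_i/\phi_i$ is positive. We have $f\le M\phi$, with equality at some $i\neq o$. Hence $\lambda_2f_i=(L_\sigma f)_i\ge M(L_\sigma\phi)_i>gf_i$. ∎

### B. Problem Formulation

The agents are causal operators $G_i:\mathbf L_{2e}\to\mathbf L_{2e}$. A pair $(u,G_iu)$ is called a *trajectory* of $G_i$. With stacked inputs $U$, outputs $Y$, coupling signals $V$ and link disturbances $W$, the network is
$$y_i=G_iu_i,\qquad U=-DV,\qquad v_k=\vartheta_k\big((D^\top Y)_k+w_k\big).\tag{1}$$
It *synchronises* if there are constants $\rho$ and $\epsilon$ such that
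$$\|D^\top Y\|_T\le\rho\|W\|_T+\epsilon\tag{2}$$
for all $W\in\mathbf L_{2e}^p$, all solutions of (1) in $\mathbf L_{2e}$, and all $T\ge0$. The first two assumptions are those of [12].

**Assumption 1.** Each $\vartheta_k:\mathbb R\to\mathbb R$ is Borel measurable, $\vartheta_k(0)=0$, and $0<\underline\alpha_k\le\vartheta_k(x)/x\le\overline\alpha_k<\infty$ for $x\ne0$.

**Assumption 2.** For each $e_k=(i,j)$ there are an input index $\nu_k\le0$, an output index $\gamma_k\in\mathbb R$ and a constant $\beta_k$ such that
$$\langle u-u',y-y'\rangle_T\ge\nu_k\big(\|u\|_T^2+\|u'\|_T^2\big)+\gamma_k\|y-y'\|_T^2+\beta_k\tag{3}$$
for all trajectories $(u,y)$ of $G_i$ and $(u',y')$ of $G_j$, and all $T\ge0$.

**Assumption 3.** For each $i$ and $c>0$, the map $u\mapsto u+cG_iu$ is onto $\mathbf L_{2e}$.

Assumption 3 is the sense in which we call an agent well posed. It asks only that a single agent have a solution under constant negative feedback. It holds for $\dot x=F(x,u)$, $y=h(x)$ with $F$ and $h$ globally Lipschitz. It also holds for proper rational transfer functions with nonnegative feedthrough.

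Let $\mathcal H$ be the set of matrices $\operatorname{diag}\{\eta_k\}$ with $\eta_k\in[\underline\alpha_k,\overline\alpha_k]$, and put $Z=D^\top Y$. By Assumption 1, every solution satisfies
$$V(t)=H(t)\big(Z(t)+W(t)\big),\qquad H(t)\in\mathcal H.\tag{4}$$
Throughout, $g>0$ and $\bar\nu\ge0$ are numbers with $\gamma_k\ge-g$ and $|\nu_k|\le\bar\nu$ for all $k$. We set $\underline\lambda=\lambda_2(L_{\underline\alpha})$ and $\overline\lambda=\lambda_n(L_{\overline\alpha})$.

With $\tilde\nu_i=\sum_{k\in\mathcal E_i}\nu_k$, the condition of [12, Theorem 1] is that every edge satisfy
$$\frac{2+\tilde r_k}{\overline\alpha_k}-\frac{(1+\underline\alpha_k^2)\bar r_k}{2\underline\alpha_k^2}+\frac{\gamma_k}{\underline\alpha_k^2}-r_i|\tilde\nu_i|-r_j|\tilde\nu_j|>0.\tag{5}$$
The proof there takes $\gamma_k\le0$, and this restriction is needed (Remark 4). In that case (5) forces $\bar r_k\overline\alpha_k/\underline\alpha_k<2+\tilde r_k$. In a triangle-free graph this gives $r_i+r_j\le3$ on every edge, and hence $n\le3$.

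## III. Main Results

We first derive a dissipation inequality for the open-loop map from $V$ to $D^\top Y$. For positive edge weights $\omega$, let $d_i=\sum_{k\in\mathcal E_i}\omega_k$. Call $\omega$ *admissible* if there are numbers $\delta_i$ with
$$L_\omega\preceq\operatorname{diag}\{\delta_i\},\qquad \delta_i\sum_{k\in\mathcal E_i}\omega_k|\nu_k|\le d_i\quad\text{for all }i.\tag{6}$$
The first inequality implies $\delta_i\ge d_i>0$. The choice $\delta_i=2d_i$ shows that $\omega$ is admissible if
$$\sum_{k\in\mathcal E_i}\omega_k|\nu_k|\le\tfrac12\quad\text{for all }i.\tag{7}$$
The choice $\delta_i=\lambda_n(L_\omega)$ shows that it is admissible if $\bar\nu\lambda_n(L_\omega)\le1$.

**Lemma 1.** Let Assumptions 2 and 3 hold, and let $\omega$ be admissible. For any $V\in\mathbf L_{2e}^p$, set $U=-DV$ and $y_i=G_iu_i$. Then, for all $T\ge0$,
$$\langle V,D^\top Y\rangle_T\le g\|\Pi Y\|_T^2+\sum_k\frac{\|v_k\|_T^2}{\omega_k}+b,\qquad b=\frac1{4g}\sum_k\omega_k|\beta_k|.\tag{8}$$

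*Proof.* We omit the subscript $T$.

*Step 1: change of variables.* Fix the signal $\bar y=\frac1n\sum_iy_i$. To any trajectory $(u,y)$ of any agent, attach $a=u+2g(y-\bar y)$. Any two trajectories satisfy
$$\|a-a'\|^2-\|u-u'\|^2=4g\big(\langle u-u',y-y'\rangle+g\|y-y'\|^2\big).$$
Since $\gamma_k\ge-g$, trajectories of the two endpoints of $e_k$ therefore satisfy
$$\|u-u'\|^2\le\|a-a'\|^2+4g|\nu_k|\big(\|u\|^2+\|u'\|^2\big)+4g|\beta_k|.\tag{9}$$
By Assumption 3 with $c=2g$, each agent has a trajectory with any prescribed $a\in\mathbf L_{2e}$. Let $a_i$ be the signal attached to the actual trajectory $(u_i,y_i)$. These signals stack to $A=U+2g\Pi Y$.

*Step 2: auxiliary trajectories.* Put $\chi_i=\min\{1,4g/\delta_i\}$. We assign a random pair $(\mathsf u_i,\mathsf a_i)$ to each node, independently across nodes.

If $\chi_i=1$, the pair is always $(u_i,a_i)$. If $\chi_i<1$, define $\pi_i\in(0,1)$ and a signal $a_i'$ by
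$$\frac{\pi_i}{1-\pi_i}=\frac{4g}{d_i(1-\chi_i)},\qquad \pi_ia_i+(1-\pi_i)a_i'=\chi_ia_i .$$
Choose a trajectory $(u_i',y_i')$ of $G_i$ whose attached signal is $a_i'$. The random pair is $(u_i,a_i)$ with probability $\pi_i$, and $(u_i',a_i')$ otherwise.

Denote the means by $\hat u_i$ and $\hat a_i$, and write $\operatorname{Var}\mathsf u_i=\mathbb E\|\mathsf u_i-\hat u_i\|^2$. A two-point variable with mean $\hat x$ that takes the value $x$ with probability $\pi$ has variance $\frac\pi{1-\pi}\|x-\hat x\|^2$. Hence
$$\begin{gathered}\hat a_i=\chi_ia_i,\qquad d_i\operatorname{Var}\mathsf a_i=4g(1-\chi_i)\|a_i\|^2,\\ (1-\chi_i)\,d_i\operatorname{Var}\mathsf u_i=4g\|u_i-\hat u_i\|^2.\end{gathered}\tag{10}$$
These identities also hold when $\chi_i=1$, because the variances then vanish and $\hat u_i=u_i$.

*Step 3: averaging.* Inequality (9) holds for every outcome. By independence,
$$\mathbb E\|\mathsf u_i-\mathsf u_j\|^2=\|\hat u_i-\hat u_j\|^2+\operatorname{Var}\mathsf u_i+\operatorname{Var}\mathsf u_j,$$
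and likewise for $\mathsf a$. Take expectations in (9), multiply by $\omega_k$ and sum over the edges. Using (6), we obtain
$$\begin{aligned}\langle\hat U,L_\omega\hat U\rangle+\sum_id_i\operatorname{Var}\mathsf u_i\le{}&\langle\hat A,L_\omega\hat A\rangle+\sum_id_i\operatorname{Var}\mathsf a_i\\&+4g\sum_i\frac{d_i}{\delta_i}\big(\|\hat u_i\|^2+\operatorname{Var}\mathsf u_i\big)+16g^2b.\end{aligned}\tag{11}$$
By (6) and $\delta_i\chi_i\le4g$,
$$\langle\hat A,L_\omega\hat A\rangle\le\sum_i\delta_i\chi_i^2\|a_i\|^2\le4g\sum_i\chi_i\|a_i\|^2 .$$
By (10), the first two terms on the right of (11) thus total at most $4g\|A\|^2$. Also $d_i/\delta_i\le1$, and $(4g/\delta_i)\operatorname{Var}\mathsf u_i=\chi_i\operatorname{Var}\mathsf u_i$ at every node. Moving these variances to the left and using the last identity in (10) gives
$$\langle\hat U,L_\omega\hat U\rangle+4g\|U-\hat U\|^2\le4g\|A\|^2+4g\|\hat U\|^2+16g^2b .$$

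*Step 4: elimination of $\hat U$.* The terms in $\|\hat U\|^2$ cancel. Since $U=-DV$, completing the square on each edge yields
$$\begin{aligned}4g\big(\|A\|^2-\|U\|^2\big)+16g^2b&\ge\sum_k\Big(\omega_k\|(D^\top\hat U)_k\|^2+8g\langle v_k,(D^\top\hat U)_k\rangle\Big)\\&\ge-16g^2\sum_k\frac{\|v_k\|^2}{\omega_k}.\end{aligned}$$
Finally, $\|A\|^2-\|U\|^2=4g\big(g\|\Pi Y\|^2-\langle V,D^\top Y\rangle\big)$. Dividing by $16g^2$ gives (8). ∎

**Remark 1.** Step 1 is the classical Minty, or scattering, transformation [16]. Auxiliary trajectories are also familiar from contraction analysis [17]. The new ingredient is the mixture in Step 2. Its probabilities make the coefficients of $\|a_i\|^2$ and $\|u_i-\hat u_i\|^2$ equal to $4g$ at every node, whatever the degrees.

Closing the loop gives the main theorem.

**Theorem 1.** Let Assumptions 1–3 hold. Let $\omega$ be admissible with $\omega_k>\overline\alpha_k$ for all $k$, and define the effective gains
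$$\sigma_k=\min_{\eta\in\{\underline\alpha_k,\overline\alpha_k\}}\eta\Big(1-\frac\eta{\omega_k}\Big).\tag{12}$$
If $\lambda_2(L_\sigma)>g$, then the network synchronises. Specifically, (2) holds with
$$\rho=1+\frac{\max_k\overline\alpha_k}\mu,\qquad\epsilon=\sqrt{\frac b\mu},\qquad\mu=\Big(1-\frac g{\lambda_2(L_\sigma)}\Big)\min_k\sigma_k .$$

*Proof.* Let $\alpha_*=\max_k\overline\alpha_k$. By (4), at each time $v_k=\eta(z_k+w_k)$ for some $\eta\in[\underline\alpha_k,\overline\alpha_k]$. The function in (12) is concave and $0<\eta<\omega_k$, so
$$\begin{aligned}v_kz_k-\frac{v_k^2}{\omega_k}&=\eta\Big(1-\frac\eta{\omega_k}\Big)z_k^2+\eta\Big(1-\frac{2\eta}{\omega_k}\Big)z_kw_k-\frac{\eta^2}{\omega_k}w_k^2\\&\ge\sigma_kz_k^2-\alpha_*|z_kw_k|-\alpha_*w_k^2 .\end{aligned}$$
Integrate, sum over the edges and apply Lemma 1. Since $\lambda_2(L_\sigma)\|\Pi Y\|_T^2\le\sum_k\sigma_k\|z_k\|_T^2$, we obtain
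$$\mu\|Z\|_T^2\le\alpha_*\|Z\|_T\|W\|_T+\alpha_*\|W\|_T^2+b .$$
Solving this quadratic inequality gives $\|Z\|_T\le(1+\alpha_*/\mu)\|W\|_T+\sqrt{b/\mu}$. ∎

**Corollary 1 (distributed form).** Let Assumptions 1–3 hold. Choose $\omega_k>\overline\alpha_k$ and define $\sigma$ by (12). The network synchronises if both of the following hold.

1. Either every node satisfies (7), or every edge satisfies $\bar\nu\,\kappa_k^+(\omega)\le1$.
2. Either every edge satisfies $\kappa_k^-(\sigma)>g$, or there are node labels with $\phi_o=0$ at one node $o$ and
$$\phi_i>0,\qquad(L_\sigma\phi)_i>g\phi_i\qquad\text{for all }i\ne o.\tag{13}$$

*Proof.* By Proposition 1, the first condition makes $\omega$ admissible and the second gives $\lambda_2(L_\sigma)>g$. ∎

**Corollary 2 (spectral form).** Under Assumptions 1–3, the network synchronises if
$$\frac g{\underline\lambda}+\bar\nu\,\overline\lambda<1.\tag{14}$$

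*Proof.* Choose $h$ with $\bar\nu\overline\lambda<h<1-g/\underline\lambda$, and set $\omega_k=\overline\alpha_k/h$. Then $\bar\nu\lambda_n(L_\omega)\le1$ and $\sigma_k\ge(1-h)\underline\alpha_k$. Hence $\lambda_2(L_\sigma)\ge(1-h)\underline\lambda>g$. ∎

**Remark 2.** Apart from the agreed bound $g$, and $\bar\nu$ if it is used, each inequality in Corollary 1 involves only the neighbourhood of one node or edge.

No connected graph is excluded. For $\omega_k=2\overline\alpha_k$, condition (7) reads $\sum_{k\in\mathcal E_i}\overline\alpha_k|\nu_k|\le\frac14$, and $\sigma_k\ge\underline\alpha_k/2$. The solution of $\phi_o=0$ and $(L_\sigma\phi)_i=1$ for $i\ne o$ is positive away from $o$. It tends to zero as $\min_k\underline\alpha_k\to\infty$, so it then satisfies (13). Thus the test succeeds on any connected graph, for any sector ratios, when the gains are large enough and the input indices are correspondingly small.

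We next show how little room there is for improvement. We say that the data $(\mathcal G,\underline\alpha,\overline\alpha,\nu,\gamma)$ *guarantee synchronisation* if every network satisfying Assumptions 1–3 with these data, and with any $\beta_k$, synchronises.

**Theorem 2.**

1. If all $\nu_k=0$, the data guarantee synchronisation if and only if
$$\underline\lambda+\max_k\gamma_k>0.\tag{15}$$
2. Suppose $\gamma_k=-g$ and $\nu_k=-\bar\nu$ for all $k$. If the data guarantee synchronisation, then $g<\underline\lambda$ and $\bar\nu\overline\lambda<2$. In particular, the left side of (14) is less than 3.
3. Let $g,\bar\nu>0$ satisfy $g+\bar\nu>1$. Take the complete graph with $\underline\alpha_k=\overline\alpha_k=1/n$, so that $\underline\lambda=\overline\lambda=1$, and let $\gamma_k=-g$ and $\nu_k=-\bar\nu$. For all large $n$, these data do not guarantee synchronisation.

*Proof.* *Sufficiency in part 1.* Fix $c>0$ with $c+\gamma_k>0$ for all $k$. If trajectories of the endpoints of $e_k$ satisfy $u+cy=u'+cy'$, then (3) gives
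$$(c+\gamma_k)\|y-y'\|_T^2\le|\beta_k|,\qquad \|u-u'\|_T=c\|y-y'\|_T .$$
By Assumption 3, we can move along any path while keeping $u+cy$ fixed. Hence each trajectory of any agent lies within a fixed distance of some trajectory of any other agent. This distance is independent of the trajectory and of $T$.

Let $\gamma_*=\max_k\gamma_k$. Given a solution of (1) and any two nodes $i,j$, move their trajectories in this way to the two ends of an edge with index $\gamma_*$. Inequality (3) on that edge gives
$$\langle u_i-u_j,y_i-y_j\rangle_T\ge\gamma_*\|y_i-y_j\|_T^2-C_1\big(1+\|u_i-u_j\|_T+\|y_i-y_j\|_T\big).$$
Here and below, the constants are independent of the solution, $W$ and $T$. Summing over all $i<j$ and dividing by $n$ yields
$$\langle V,Z\rangle_T+\gamma_*\|\Pi Y\|_T^2\le C_2\big(1+\|U\|_T+\|\Pi Y\|_T\big).$$
By (4) and $DH(t)D^\top\succeq\underline\lambda\,\Pi$, it follows that
$$(\underline\lambda+\gamma_*)\|\Pi Y\|_T^2\le C_3\big(1+\|\Pi Y\|_T\big)\big(1+\|W\|_T\big).$$
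Under (15), this implies (2).

*Necessity in parts 1 and 2.* The agents $\dot y_i=\underline\lambda y_i+u_i$ satisfy Assumption 3, and they satisfy (3) whenever $\gamma_k\le-\underline\lambda$. Take $\vartheta_k(x)=\underline\alpha_kx$ and $W=0$. Let $Y(0)$ be an eigenvector of $L_{\underline\alpha}$ for $\underline\lambda$. Then $Y$ is constant and $D^\top Y\ne0$, so (2) fails. This proves the necessity of (15) and of $g<\underline\lambda$.

Now take the agents $\dot y_i=-y_i-u_i/\overline\lambda$. The differences $\tilde u,\tilde y$ of two trajectories satisfy
$$\tilde u\tilde y+\frac{\tilde u^2}{\overline\lambda}-\frac d{dt}\frac{\overline\lambda\tilde y^2}2=\frac{(\tilde u+\overline\lambda\tilde y)^2}{\overline\lambda}\ge0 .$$
Since $(u-u')^2\le2(u^2+u'^2)$, inequality (3) holds if $\bar\nu\overline\lambda\ge2$. With $\vartheta_k(x)=\overline\alpha_kx$ and $W=0$, an eigenvector of $L_{\overline\alpha}$ for $\overline\lambda$ is a constant solution. Again (2) fails.

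*Part 3.* Decreasing $g$ or $\bar\nu$ strengthens (3). We may therefore first arrange $g\in(0,1)\setminus\{\frac12\}$, and then $1-g<\bar\nu<1/(4g)$. Define
$$\varrho=\sqrt{1-4g\bar\nu},\qquad\zeta=\frac{(n-1)\varrho+\varrho^{-1}}{n(1-2g)},\qquad F(s)=\frac{\varrho s+\zeta}{s+1}.$$
Then $0<\varrho<|1-2g|<1$, so $0<|\zeta|<1$ for large $n$. Thus $F$ is a causal contraction. With zero initial states, let
$$G_1=\frac{\varrho F^{-1}-1}{2g},\qquad G_2=\dots=G_n=\frac{\varrho^{-1}F^{-1}-1}{2g}.$$
These transfer functions are proper with nonnegative feedthrough, so Assumption 3 holds.

With $a=u+2gy$, we have $Fa=\varrho u$ for agent 1 and $Fa=u/\varrho$ for the others. On an edge at node 1,
$$\|a-a'\|_T^2\ge\|\varrho u-u'/\varrho\|_T^2\ge\|u-u'\|_T^2-4g\bar\nu\|u\|_T^2 .$$
On the other edges, $\|a-a'\|_T\ge\|u-u'\|_T$. By the identity preceding (9), Assumption 2 holds with $\beta_k=0$.

Orient the edges at node 1 as $(1,j)$. Apply a unit step $w$ on these edges and no disturbance elsewhere. The network has a solution with $y_2=\dots=y_n$, in which $z=y_1-y_2$ obeys $z=-K(z+w)$ with $K=((n-1)G_1+G_2)/n$. Direct calculation gives
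$$\frac1{1+K(s)}=\frac{2g(\varrho s+\zeta)}{(1-2g)(\zeta-\varrho)s},$$
where $\zeta\ne\varrho$ because $K(\infty)>0$. Hence $|z|$ grows linearly in time, and (2) fails. ∎

**Remark 3.** Part 3 shows that no point of the boundary line in (14) can be moved outwards in a criterion valid for all graphs.

Compared with the condition of [10], condition (15) allows nonlinear couplings and replaces the worst edge index by the best one. It does not involve the upper sector bounds. By Proposition 1, it follows from the edge-wise test $\kappa_k^-(\underline\alpha)+\gamma_k>0$, which needs no shared constant.

Part 2 explains the labels in (13). Long cycles with the same edge data look alike locally, while $\underline\lambda\to0$ as they grow. When $\gamma_k<0$, a test that sees only these data within a fixed radius must therefore reject all long cycles, whatever the gains.

Finally, we determine what holds without Assumption 3. For $V,Z\in\mathbb R^p$, $U=-DV$ and $e_k=(i,j)$, put
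$$q_k(V,Z)=(u_i-u_j)z_k-\gamma_kz_k^2-\nu_k(u_i^2+u_j^2).$$
The necessity proof below uses time-sharing, as in proofs of the lossless S-procedure [18].

**Theorem 3.** Consider the condition that there are $c_k\ge0$ with
$$\sum_kc_kq_k(HZ,Z)<0\quad\text{for all }H\in\mathcal H\text{ and }0\ne Z\in\operatorname{im}D^\top.\tag{16}$$

1. Under Assumptions 1 and 2, condition (16) implies synchronisation.
2. Condition (16) holds if, for some common $\tau>0$, every edge satisfies
$$(2+\tilde r_k)\eta-\frac{\bar r_k}2\Big(\tau+\frac{\eta^2}\tau\Big)+\gamma_k-\big(r_i|\tilde\nu_i|+r_j|\tilde\nu_j|\big)\eta^2>0\tag{17}$$
at $\eta=\underline\alpha_k$ and at $\eta=\overline\alpha_k$. If all $\gamma_k\le0$, then (5) implies (17) with $\tau=1$.
3. If all $\gamma_k<0$ and (16) fails, then some network satisfying Assumptions 1 and 2 with the given data does not synchronise. Its agents may be discontinuous.

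*Proof.* *Part 1.* By compactness and homogeneity, the sum in (16) is at most $-\mu_0|Z|^2$ for some $\mu_0>0$. Along any solution, (3) and (4) give
$$\sum_kc_k\beta_k\le\int_0^T\sum_kc_kq_k(V,Z)\,dt\le-\mu_0\|Z\|_T^2+C\big(\|Z\|_T\|W\|_T+\|W\|_T^2\big)$$
for a constant $C$. This implies (2).

*Part 2.* We follow the computation of [12] with a free parameter in Young's inequality. For $Z\in\operatorname{im}D^\top$,
$$(D^\top DZ)_k=(2+\tilde r_k)z_k+\sum_l\pm z_l .$$
The sum runs over the $\bar r_k$ edges that meet $e_k$ but share no triangle with it. This relation between edges is symmetric. Using $|v_kz_l|\le v_k^2/(2\tau)+\tau z_l^2/2$ and $u_i^2\le r_i\sum_{k\in\mathcal E_i}v_k^2$, we get
$$\sum_kq_k(HZ,Z)\le-\sum_k\psi_k(\eta_k)z_k^2,$$
where $\psi_k(\eta)$ is the left side of (17). Each $\psi_k$ is concave, so it is positive on the whole sector. For $\tau=1$ and $\gamma_k\le0$, the ratio $\psi_k(\eta)/\eta^2$ is at least the left side of (5).

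*Part 3.* Consider the convex hull of the vectors $(q_k(HZ,Z))_{k=1}^p$, over $H\in\mathcal H$ and unit vectors $Z\in\operatorname{im}D^\top$. This compact set meets the nonnegative orthant, since otherwise strict separation would give (16). Hence there are finitely many $H^\ell\in\mathcal H$, $Z^\ell=D^\top Y^\ell\ne0$ and $t_\ell>0$ with
$$\sum_\ell t_\ell\,q_k(H^\ell Z^\ell,Z^\ell)\ge0\quad\text{for all }k.\tag{18}$$
Multiplying $Y^\ell$ by a positive factor and dividing $t_\ell$ by its square preserves (18). We may thus assume that, for each $k$, the nonzero numbers $|z_k^\ell|$ are distinct. Interpolating the gains gives continuous odd functions $\vartheta_k$ that satisfy Assumption 1 and $\vartheta_k(z_k^\ell)=(H^\ell Z^\ell)_k$.

Let $(U^*,Y^*)$ be the periodic signal that takes each value $(-DH^\ell Z^\ell,Y^\ell)$ in turn, for a time $t_\ell$. By (18), the integral of $q_k$ along this signal over $[0,T]$ has a lower bound $\beta_k$ independent of $T$.

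Let $B$ bound all $|u_i^*(t)|$ and $|y_i^*(t)|$, and let $g_0=\min_k|\gamma_k|$. With $\operatorname{sgn}0=1$, define
$$f(x)=\operatorname{sgn}(x)\Big(B+\frac{B+|x|}{g_0}\Big),\qquad T_i(u)=\sup\{T\ge0:P_Tu=P_Tu_i^*\}.$$
Set $(G_iu)(t)=y_i^*(t)$ for $t\le T_i(u)$, and $(G_iu)(t)=f(u(t))$ afterwards. Each $G_i$ is a causal operator on $\mathbf L_{2e}$.

To verify (3), consider the integrand
$$(u-u')(y-y')+|\gamma_k|(y-y')^2+|\nu_k|(u^2+u'^2).$$
Until either agent leaves its periodic trajectory, this equals $q_k$ along the periodic signal. If exactly one has left, then $g_0|y-y'|\ge|u-u'|$, so the integrand is nonnegative. If both have left, it is nonnegative because $f$ is increasing. Assumption 2 therefore holds.

The pair $(U^*,Y^*)$ solves (1) with $W=0$, and $\|D^\top Y^*\|_T\to\infty$. Hence (2) fails. ∎

**Remark 4.** For $\gamma_k>0$, condition (5) is not sufficient, although (17) is. Take two agents $G_1=G_2=(s+1)^{-3}$. Their gain is 1, so (3) holds with $\gamma_1=1$ and $\nu_1=-4$. The coupling $\vartheta_1(x)=5x$ lies in the sector $[0.1,5]$, for which (5) holds. However, the characteristic polynomial $(s+1)^3+10$ is unstable.

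**Remark 5.** Assumption 3 cannot be omitted from Theorem 1. Take the path with edges $(1,2)$ and $(2,3)$, sectors $[\alpha,16\alpha]$, $\nu_k=0$ and $\gamma_k=-g$. For $Z=(4,1)^\top$ and $H=\operatorname{diag}\{\alpha,16\alpha\}$, we have $q_1\ge32\alpha$ and $q_2\ge-28\alpha$. Exchanging the entries of both $Z$ and $H$ exchanges these bounds. Adding the two cases shows that (16) fails for every $\alpha$.

Every valid criterion based on Assumptions 1 and 2 alone must therefore reject these data. For well-posed agents, Corollary 2 accepts them whenever $\alpha>g$. Conversely, Theorem 1 uses a common bound $g$ and does not cover every instance of (5). For $\gamma_k\le0$, Theorem 3 covers all of them.

## IV. A Case Study: Goodwin Oscillators

Consider the oscillators of [12],
$$\begin{aligned}\dot x_{i,1}&=-0.5x_{i,1}+\frac1{1+x_{i,3}^{14}}+b_iu_i,\\ \dot x_{i,2}&=-x_{i,2}+1.5x_{i,1},\\ \dot x_{i,3}&=-x_{i,3}+1.5x_{i,2},\qquad y_i=x_{i,1},\end{aligned}\tag{19}$$
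with arbitrary input gains $b_i\in[0.8,1.2]$. The indices below are those of [12, Proposition 2], after rounding.

**Proposition 2.** For every $\theta>0$, the agents (19) satisfy Assumptions 2 and 3 with $\gamma_k=-(14.2+\theta)$ and $\nu_k=-0.02/\theta$.

*Proof.* The slope of $1/(1+x^{14})$ is largest in modulus where $x^{14}=13/15$, and this modulus is below $3.52$. The model is thus globally Lipschitz, which gives Assumption 3.

Let $\tilde x$ be the state difference of two agents with inputs $u$ and $u'$. We have
$$\begin{gathered}3.52|\tilde x_1\tilde x_3|\le12.4\tilde x_1^2+0.25\tilde x_3^2,\qquad1.5\tilde x_1\tilde x_2\le2.25\tilde x_1^2+0.25\tilde x_2^2,\\1.5\tilde x_2\tilde x_3\le0.75(\tilde x_2^2+\tilde x_3^2),\qquad0.2|\tilde x_1|(|u|+|u'|)\le\theta\tilde x_1^2+\frac{0.02}\theta(u^2+u'^2).\end{gathered}$$
Therefore
$$\frac12\frac d{dt}|\tilde x|^2\le(u-u')\tilde x_1+(14.2+\theta)\tilde x_1^2+\frac{0.02}\theta(u^2+u'^2).$$
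Integration gives (3) with $\beta_k=-|\tilde x(0)|^2/2$. ∎

First take the complete graph on five nodes with $\theta=2$, as in [12]. Then $g=16.2$ and $\bar\nu=0.01$. With these indices, (5) reads $5/\overline\alpha_k>16.2/\underline\alpha_k^2+0.32$, which forces $\overline\alpha_k/\underline\alpha_k<1.1$.

In Corollary 1, choose $\omega_k=20$, so that $\bar\nu\kappa_k^+(\omega)\le1$. For the sector $[4.1,15.9]$ we obtain $\sigma_k=3.2595$ and $\kappa_k^-(\sigma)\ge5\sigma_k>16.2$. Thus all couplings in this sector, whose ratio exceeds $3.8$, synchronise the network.

Next place 64 oscillators on the six-dimensional hypercube. Here $\tilde r_k=0$, $\bar r_k=10$ and $m_k=5$, so (5) fails for every $\theta$ and all gains. Take $\theta=48$, which gives $g=62.2$ and $\bar\nu=1/2400$. The weights $\omega_k=200$ satisfy (7). For the sector $[40,160]$ we obtain $\sigma_k=32$ and $\kappa_k^-(\sigma)\ge64>g$. Corollary 1 therefore certifies synchronisation for all couplings in this sector, without node labels.

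## V. Conclusion

For agents that are well posed under constant output feedback, relative dissipativity between neighbours yields a network dissipation inequality on every connected graph. The resulting synchronisation condition allows nonlinear couplings and link disturbances. It can be checked locally, given a common index bound and, where needed, node labels. Its spectral form has an optimal constant, and the threshold is known exactly when the input indices vanish. For nonzero uniform input indices, the exact threshold on a prescribed graph remains open, although it is determined here within a factor of three.
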